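\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\alg}{\mathcal{A}}
\newcommand{\hyb}{\mathfrak{H}}
\newcommand{\fam}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the I/O Lower Bound\\ for Hybrid Integer Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of De Stefani's Input/Output (I/O) lower bound for non-uniform, non-stationary algorithms that mix Toom-Cook multiplication (with finite evaluation points) and standard multiplication. The model is the original one: each memory word holds one digit, the cache holds $M$ words, and values may be recomputed. The theorem says that a product of $n$-digit integers requires the transfer of at least $\max\{2n,\ \sum_i n_i^2/(16M),\ \nu M\}$ words, where $\nu$ counts the maximal sub-problems of size at least $8M$ and the $n_i$ are the sizes of those solved by a standard algorithm. On $P$ processors with $M$ words each, the last two terms hold divided by $P$. We obtain both statements, with these constants, from one argument. It rests on the fact that Toom-Cook hands short operands unchanged to all of its recursive calls. No vertex-disjoint paths, analysis of encoder graphs, or normal form for schedules are needed.
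\end{abstract}

\section{Introduction}
The cost of multiplying long integers depends on the words moved between memories as well as on the arithmetic. In practice the algorithm is often a \emph{hybrid}: it applies Toom-Cook steps~\cite{toom,cook} to large operands and the standard quadratic method to smaller ones, and every recursive call may make its own choice. A lower bound on data movement for such algorithms has to cope with an irregular Computational Directed Acyclic Graph (CDAG), and with schedules that recompute values rather than store them. De Stefani~\cite{DS} gave such a bound. The purpose of this paper is to prove it more simply.

\medskip
\noindent\textbf{Previous and Related Work:}
Hong and Kung~\cite{HK} defined I/O complexity, introduced the method of cutting a schedule into segments, and applied it to computations built from disjoint summation trees. Bilardi and De Stefani combined this method with Grigoriev's information flow~\cite{Gri} to handle recomputation, first for Strassen's algorithm~\cite{BD17} and then for Toom-Cook~\cite{BD19}. De Stefani introduced \emph{maximal sub-problems} to analyze hybrid matrix multiplication~\cite{DSmat}, and carried them over to integers in~\cite{DS}. For algorithms with low I/O cost, see~\cite{BD19,DSpar,NSS}.

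The only earlier proof of the hybrid bound that we know is the one in~\cite{DS}. It imports three lemmas from~\cite{BD19}, including a bound on the partial Grigoriev flow of multiplication and a connectivity property of the Toom-Cook encoders. It then proves three lemmas on dominator sets. These thread vertex-disjoint paths through the levels of the recursion and combine them with the flow bound in an extremal sub-problem. Standard sub-problems require a further case analysis, which follows partial sums through a ``parsimonious'' schedule.

\medskip
\noindent\textbf{Our results:}
We reprove the main theorem of~\cite{DS} (Theorem~7 there, Theorem~\ref{thm:main} here), sequential and parallel, for the same algorithms, in the same one-digit-per-word model and with the same constants. No outside result is used. The simplification has three sources.
\begin{itemize}
\item \emph{Short operands.} On sufficiently short inputs, the operands of a sub-problem \emph{are} the global inputs. Counting values then does the work of the encoder lemma and the disjoint paths.
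\item \emph{Charging.} A sub-problem is charged for each of its words that a segment inherits or loads. The charges of disjoint sub-problems total at most twice the number of loads, so we can look at one sub-problem at a time. Incomplete segments and multiple processors need no special treatment.
\item \emph{Cutting trees.} The charged vertices cut each summation tree into pieces, each containing at most $M$ of the products that we count. This replaces the analysis of partial sums.
\end{itemize}

Several ingredients are old. Multiplying by a power of the base, averaging over the shift and counting values (Lemma~\ref{lem:any}) is the classical flow argument for multiplication~\cite{Gri,SS,Sav}, whose partial form is due to~\cite{BD19}. Lemma~\ref{lem:few} plays the role of~\cite[Lemma~5]{DS}. The encoder lemma of~\cite{BD19}, as restated in~\cite{DS}, already singles out the lowest block of an operand; the difference here is that values, not paths, are followed down the recursion. Our charging is akin to the addition of bounds over disjoint sub-CDAGs in~\cite{Ela} and to the summing of memory over time blocks in~\cite{BK}. The memory-independent bounds of~\cite{DS} are separate results and are not treated here.

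\section{Preliminaries}
Integers are written in a base $s\ge2$ with a sign, zero being positive. The digit of weight $s^j$ in $A$ is $A[j]$. We write $x^+=\max\{x,0\}$.

An algorithm is represented by a CDAG with a set $I$ of input vertices. The value of every other vertex is a function of the values of its predecessors. As in~\cite{DS}, a vertex occupies one word, and different digits of any input or intermediate result occupy different words. A vertex therefore takes at most $s$ values.

\medskip
\noindent\textbf{I/O model and machine models:}
The sequential machine has an initially empty cache of $M$ words and an unbounded slow memory that holds the input. The parallel machine has $P$ processors that exchange messages. Each has a local memory of $M$ words, which we also call its cache and which initially holds only input vertices, distributed in any way. An \emph{I/O operation} is a read, write, send or receive of at most $b$ words.

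A vertex can be evaluated only in a cache that holds all its predecessors, and the result appears in that cache. A \emph{schedule} does not depend on the input values, and evaluates every non-input vertex one or more times. The \emph{I/O complexity} $IO_\alg$ of an algorithm $\alg$ is the minimum, over all schedules, of the largest number of I/O operations made by a processor.

\medskip
\noindent\textbf{Segments:}
Fix a schedule on either machine. A \emph{load} is the arrival of one word in a cache by a read or a receive; the words of a single I/O operation are taken to arrive one at a time. Let $Q$ be the total number of loads. Cut the sequence of steps of each processor into \emph{segments}, right after its loads number $M,2M,3M,\dots$. For a segment $\sigma$, let
\begin{itemize}
\item $D_\sigma$ be the set of vertices that are in the processor's cache when $\sigma$ begins or are loaded during $\sigma$;
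\item $K_\sigma$ be the set of vertices that are in that cache at some time during $\sigma$.
\end{itemize}
The rules of the model give the following property.
\begin{itemize}
\item[$(*)$] Every vertex of $K_\sigma\setminus D_\sigma$ is evaluated during $\sigma$, and every vertex evaluated during $\sigma$ has all its predecessors in $K_\sigma$.
\end{itemize}
Sums over $\sigma$ range over the segments of all processors.

\begin{lemma}\label{lem:budget}
We have $|D_\sigma|\le 2M$ for every $\sigma$, and $\sum_\sigma|D_\sigma\setminus I|\le 2Q$.
\end{lemma}
\begin{proof}
A segment inherits at most $M$ words and loads at most $M$. Loads contribute at most $Q$ to the sum. The first segment of a processor inherits only input vertices. There are at most $Q/M$ other segments, and together they inherit at most $Q$ words.
\end{proof}

\section{Hybrid integer multiplication algorithms}
We recall the class $\hyb$ of~\cite{DS}. A problem of \emph{size} $n$ asks for the product of two $n$-digit integers $A$ and $B$, and is solved in one of two ways.

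\medskip
\noindent\textbf{Standard algorithms:}
Each of the $n^2$ \emph{elementary products} $A[j]B[t]$ is computed directly from its two factors. Those with $j+t=\ell$ are the leaves of a summation tree $T_\ell$, whose edges point toward its root. Carries enter as operands from outside the tree, and different trees share no vertex. If a product or partial sum has several digits, its vertex in the tree is the least significant one.

\medskip
\noindent\textbf{Toom-Cook algorithms:}
For some $k\ge2$, write $A=p(s^{\lceil n/k\rceil})$ and $B=q(s^{\lceil n/k\rceil})$, where the $k$ coefficients of the polynomials $p$ and $q$ are the successive blocks of $\lceil n/k\rceil$ digits of $A$ and $B$. A Toom-$k$ step computes $p(x)q(x)$ recursively at $2k-1$ distinct points $x$, and recovers $AB$ by interpolation. As in~\cite{DS}, the point at infinity is not used, and the size of each recursive call is at most $2n/k$ and less than $n$.

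\medskip
An algorithm in $\hyb$ chooses the method, and the value of $k$, separately for every call. We assume nothing about how evaluation and interpolation are implemented.

\section{The CDAG of algorithms in $\hyb$}
Fix $\alg\in\hyb$ with $n$-digit inputs $A,B$. Its \emph{sub-problems} are the nodes of its recursion tree, the root included. A sub-problem $\Pi$ has a size $n_\Pi$, operands $A_\Pi,B_\Pi$ and product $C_\Pi$. Let $V_\Pi$ be the set of vertices computed by the call $\Pi$ and its descendants; the operands of $\Pi$ are not included. The CDAG of a Toom-$k$ step is assembled from a separate CDAG for each recursive call, attached at its operands and its product. Hence, by construction:
\begin{itemize}
\item[(G1)] $V_\Pi$ contains the digits of $C_\Pi$ and is disjoint from $I$. A predecessor of a vertex of $V_\Pi$ either lies in $V_\Pi$ or is a digit or sign of $A_\Pi$ or $B_\Pi$.
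\item[(G2)] If two distinct sub-problems $\Pi,\Pi'$ are \emph{unrelated}, meaning that neither is an ancestor of the other, then $V_\Pi\cap V_{\Pi'}=\emptyset$.
\end{itemize}
The next lemma is the only arithmetic fact about Toom-Cook that the main proof uses.

\begin{lemma}[Short operands]\label{lem:short}
Let $\Pi$ be a sub-problem and $m=\lceil n_\Pi/2\rceil$. If $0\le A,B<s^m$, then $A_\Pi=A$ and $B_\Pi=B$.
\end{lemma}
\begin{proof}
Descend from the root to $\Pi$. Suppose that a proper ancestor of $\Pi$ has size $n'$, uses Toom-$k$ and has operands $A,B$. Sizes decrease, so $n_\Pi\le 2n'/k$ and thus $m\le\lceil n'/k\rceil$. Both operands fit in their lowest block. So $p$ and $q$ are the constant polynomials $A$ and $B$, and every child again has operands $A,B$.
\end{proof}

\section{Maximal sub-problems and their properties}
\begin{definition}[\cite{DS}]
A sub-problem of size at least $8M$ is an \emph{$8M$-Maximal Sub-Problem (MSP)} if it is solved by a standard algorithm (Type~1), or by a Toom-Cook step whose recursive calls all have size less than $8M$ (Type~2).
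\end{definition}
An MSP has no proper descendant of size at least $8M$, so distinct MSPs are unrelated. We bound from below the \emph{charge} of a sub-problem, defined as
\[
c(\Pi)=\sum_\sigma|D_\sigma\cap V_\Pi|.
\]
For the rest of this section, $\Pi$ is any sub-problem of size at least $8M$, and $m=\lceil n_\Pi/2\rceil$. The \emph{low} digits of an operand of $\Pi$ are those in positions $0,\dots,m-1$.

\begin{lemma}\label{lem:few}
For every segment $\sigma$, at least one of $A_\Pi,B_\Pi$ has at most $M$ low digits in $K_\sigma$.
\end{lemma}
\begin{proof}
Suppose that $K_\sigma$ contains $r$ of the $2m$ low digits. By Lemma~\ref{lem:short}, they take all $s^r$ combinations of values as the input varies. By $(*)$, they are determined by the values on $D_\sigma$, which take at most $s^{2M}$ combinations. Hence $r\le 2M$.
\end{proof}

For $0\le\ell\le 2m-2$, let $w_\ell$ be the number of pairs $(j,t)$ with $0\le j,t<m$ and $j+t=\ell$. These numbers are $1,2,\dots,m,\dots,2,1$. Therefore
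\begin{equation}\label{eq:square}
\sum_\ell (w_\ell-M)^+=1+2+\dots+(m-M)+\dots+2+1=(m-M)^2 .
\end{equation}

\begin{lemma}\label{lem:any}
However $\Pi$ is solved, $c(\Pi)\ge (m-M)^2/m$.
\end{lemma}
\begin{proof}
Fix a segment $\sigma$. By Lemma~\ref{lem:few} and symmetry, we may assume that $A_\Pi$ has at most $M$ low digits in $K_\sigma$. For $0\le t<m$, let
\[
J_t=\{\,0\le j<m \;:\; A_\Pi[j]\notin K_\sigma \text{ and } C_\Pi[j+t]\in K_\sigma\,\}.
\]
Set $B=s^t$, and let $A$ range over the $s^{|J_t|}$ non-negative integers whose digits vanish outside $J_t$. By Lemma~\ref{lem:short}, $\Pi$ has operands $A,B$, and $C_\Pi[j+t]=A[j]$ for $j\in J_t$. So different choices of $A$ give different values on $K_\sigma\cap V_\Pi$. By $(*)$ and (G1), these values are determined by the values on $D_\sigma\cap V_\Pi$ together with those digits and signs of $A_\Pi,B_\Pi$ that lie in $K_\sigma$. The latter do not vary with $A$. Hence $|J_t|\le|D_\sigma\cap V_\Pi|$.

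If $C_\Pi[\ell]\in K_\sigma$, then all but at most $M$ of the $w_\ell$ pairs $(j,t)$ with sum $\ell$ satisfy $j\in J_t$. Thus
\[
m\,|D_\sigma\cap V_\Pi|\;\ge\;\sum_{t}|J_t|\;\ge\sum_{\ell\,:\,C_\Pi[\ell]\in K_\sigma}(w_\ell-M)^+ .
\]
Every digit of $C_\Pi$ lies in some $K_\sigma$. Sum over $\sigma$ and apply~\eqref{eq:square}.
\end{proof}

\begin{lemma}\label{lem:std}
If $\Pi$ is solved by a standard algorithm, then $c(\Pi)\ge (m-M)^2/M$.
\end{lemma}
\begin{proof}
Let $S=\bigcup_\sigma D_\sigma$ and fix $\ell$. The summation tree $T_\ell$ of $\Pi$ has $w_\ell$ leaves that multiply two low digits. From each of them, walk toward the root. Stop at the first vertex in $S$, which may be the leaf itself, or at the root if there is none. There are at most $|S\cap T_\ell|+1$ stopping points.

Let $v$ be a stopping point and $\sigma$ a segment in which $v$ is evaluated. A walk that stops at $v$ meets no vertex of $D_\sigma$ before $v$. Applying $(*)$ backward along the walk shows that its leaf is evaluated during $\sigma$, so both factors of the leaf lie in $K_\sigma$. Distinct leaves of $T_\ell$ use distinct digits of $A_\Pi$ and distinct digits of $B_\Pi$. By Lemma~\ref{lem:few}, at most $M$ walks stop at $v$.

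It follows that $w_\ell\le M(|S\cap T_\ell|+1)$, and so $M|S\cap T_\ell|\ge(w_\ell-M)^+$. The trees are disjoint subsets of $V_\Pi$, so~\eqref{eq:square} gives $Mc(\Pi)\ge M|S\cap V_\Pi|\ge(m-M)^2$.
\end{proof}

\section{I/O lower bounds}
\begin{theorem}[{\cite[Theorem~7]{DS}}]\label{thm:main}
Let $\alg\in\hyb$ multiply two $n$-digit integers. Let $\nu(8M)$ be its number of MSPs, and let $4|\mathcal T|=\sum_{\Pi\text{ of Type 1}}n_\Pi^2$ be the number of elementary products in its Type~1 MSPs. On the sequential machine, with a cache of $M$ words and at most $b$ words per I/O operation,
\begin{equation}\label{eq:seq}
IO_\alg\;\ge\;\frac1b\,\max\Bigl\{2n,\ \frac{|\mathcal T|}{4M},\ \nu(8M)\,M\Bigr\}.
\end{equation}
On $P$ processors, with local memories of $M$ words and at most $b$ words per message,
\begin{equation}\label{eq:par}
IO_\alg\;\ge\;\frac1{Pb}\,\max\Bigl\{\frac{|\mathcal T|}{4M},\ \nu(8M)\,M\Bigr\}.
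\end{equation}
\end{theorem}
\begin{proof}
Fix a schedule, and let $\fam$ be any family of pairwise unrelated sub-problems of size at least $8M$. By (G1), (G2) and Lemma~\ref{lem:budget}, $\sum_{\Pi\in\fam}c(\Pi)\le 2Q$. For $\Pi\in\fam$ we have $m=\lceil n_\Pi/2\rceil\ge4M$, so $(m-M)^2\ge 9m^2/16\ge m^2/2$. Lemma~\ref{lem:any} gives $c(\Pi)\ge m/2\ge 2M$. If $\Pi$ is standard, Lemma~\ref{lem:std} gives $c(\Pi)\ge m^2/(2M)\ge n_\Pi^2/(8M)$. Hence
\begin{equation}\label{eq:family}
Q\;\ge\;\max\Bigl\{\,|\fam|\,M,\ \sum_{\Pi\in\fam\text{ standard}}\frac{n_\Pi^2}{16M}\Bigr\}.
\end{equation}
When $\fam$ is the family of MSPs, the two terms are $\nu(8M)M$ and $|\mathcal T|/(4M)$. Some processor makes at least $Q/P$ loads, and so at least $Q/(Pb)$ I/O operations. This proves~\eqref{eq:par}. The sequential machine makes at least $Q/b$ I/O operations. For it we also have $Q\ge 2n$, since every input digit can affect the product and must be read. This proves~\eqref{eq:seq}.
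\end{proof}

For a purely standard algorithm with $n\ge 8M$, the root is the only MSP and the bound is $n^2/(16MPb)$, with $P=1$ in the sequential case. A closed form for uniform hybrids also follows; for fixed $k$ it has the order of growth given in~\cite[Theorem~9]{DS}.

\begin{corollary}
Let $\alg\in\hyb$ use Toom-$k$, with one value of $k$, on all sub-problems of size greater than $n_0$, and standard algorithms on the others. Let $\omega=\log_k(2k-1)$ and assume $n\ge\max\{n_0,8M\}$. Then, with $P=1$ in the sequential case,
\[
IO_\alg\;\ge\;\frac{1}{64k^2}\Bigl(\frac{n}{\max\{n_0,M\}}\Bigr)^{\omega}\Bigl(\max\Bigl\{1,\frac{n_0}{M}\Bigr\}\Bigr)^2\frac{M}{Pb}.
\]
\end{corollary}
\begin{proof}
Put $N=\max\{n_0,8kM\}$, so that $n\ge N/k\ge 8M$. Let $\fam$ consist of the first sub-problem of size at most $N$ on each path from the root to a leaf. The operands of a recursive call must be able to hold a whole block, so a step divides the size by at most $k$. Each member of $\fam$ therefore has size at least $N/k$ and depth at least $\log_k(n/N)$. Every step makes $2k-1$ calls, so $|\fam|\ge(n/N)^\omega$.

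If $N=n_0$, all members of $\fam$ are standard and we use the second term of~\eqref{eq:family}. If $N=8kM$, we use the first. In both cases $Q\ge n^\omega N^{2-\omega}/(64k^2M)$. The claim follows because $\omega<2$ and $N\ge\max\{n_0,M\}$.
\end{proof}

\section{Conclusion}
The hybrid bound comes down to one restriction: no segment sees more than $M$ low digits of both operands of a sub-problem. This leaves $(m-M)^2$ pairs of digit positions to be paid for by words charged to that sub-problem. One charged word pays for at most $m$ pairs in general, and for at most $M$ in a standard algorithm. The arithmetic of Toom-Cook enters only through Lemma~\ref{lem:short}. It is natural to ask whether a similar restriction of the inputs can shorten the corresponding proofs for fast matrix multiplication~\cite{BD17,DSmat}.

\begin{thebibliography}{99}
\bibitem{BK} P.~Beame and N.~Kornerup. Cumulative memory lower bounds for randomized and quantum computation. arXiv:2301.05680, 2023.
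\bibitem{BD17} G.~Bilardi and L.~De Stefani. The I/O complexity of Strassen's matrix multiplication with recomputation. In \emph{Proc.\ WADS}, 2017. arXiv:1605.02224.
\bibitem{BD19} G.~Bilardi and L.~De Stefani. The I/O complexity of Toom-Cook integer multiplication. In \emph{Proc.\ SODA}, 2019.
\bibitem{cook} S.~A. Cook. \emph{On the Minimum Computation Time of Functions}. PhD thesis, Harvard University, 1966.
\bibitem{DSmat} L.~De Stefani. The I/O complexity of hybrid algorithms for square matrix multiplication. In \emph{Proc.\ ISAAC}, LIPIcs 149, 33:1--33:16, 2019.
\bibitem{DS} L.~De Stefani. On the I/O complexity of sequential and parallel hybrid algorithms for integer multiplication. arXiv:1912.08045, 2019 (numbering as in the version of July 2020). See also \emph{Proc.\ SPAA}, 2022, doi:10.1145/3490148.3538551.
\bibitem{DSpar} L.~De Stefani. Communication-optimal parallel standard and Karatsuba integer multiplication in the distributed memory model. arXiv:2009.14590, 2020.
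\bibitem{Ela} V.~Elango, F.~Rastello, L.-N. Pouchet, J.~Ramanujam and P.~Sadayappan. On characterizing the data movement complexity of computational DAGs for parallel execution. arXiv:1404.4767, 2014.
\bibitem{Gri} D.~Yu. Grigoriev. An application of separability and independence notions for proving lower bounds of circuit complexity. \emph{Zap.\ Nauchn.\ Sem.\ LOMI} 60, 1976.
\bibitem{HK} J.-W. Hong and H.~T. Kung. I/O complexity: the red-blue pebble game. In \emph{Proc.\ STOC}, 1981.
\bibitem{NSS} R.~Nissim, O.~Schwartz and Y.~Spiizer. Minimizing I/O in Toom-Cook algorithms. In \emph{Proc.\ Euro-Par}, 2024.
\bibitem{Sav} J.~E. Savage. \emph{Models of Computation}, Chapter~10. Addison-Wesley, 1998.
\bibitem{SS} J.~E. Savage and S.~Swamy. Space-time tradeoffs for oblivious integer multiplication. In \emph{Proc.\ ICALP}, 1979.
\bibitem{toom} A.~L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. \emph{Soviet Mathematics Doklady}, 1963.
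\end{thebibliography}
\end{document}
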